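# The speed of implementation: A quantitative Maskin theorem for no-regret learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** With lotteries and transfers, Maskin monotonicity determines which social choice functions can be implemented in correlated equilibrium. It does not say how long learning agents need to get there. We study this question in finite environments with quasilinear utility. Each function is assigned a margin that tests monotonicity against all utility profiles, including those that never occur. For deterministic functions without transfers, at any fixed accuracy below $1/2$, the largest regret that an exactly implementing finite mechanism can tolerate equals this margin, up to a polynomial in the number of agents and the logarithm of the number of states. Our mechanism has short messages and bounded fines, and requires only low external regret in each of at most five message fields. For such functions, one component of the margin also determines whether exponential-weights learners can approach the target in polynomial time. Some functions that are monotonic with a constant margin in Maskin's sense cannot be approached that quickly. Finally, if agents control external regret only for their message as a whole, exponentially small regret can be necessary even when our margin is inverse polynomial.

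## 1 Introduction

Implementation theory has a sharp account of what a designer can achieve in equilibrium. With lotteries and transfers, the monotonicity condition of Maskin (1999) characterizes the social choice functions (SCFs) that a finite mechanism can implement in mixed Nash equilibrium (Chen, Kunimoto, Sun and Xiong 2022). Banerjee, Chen and Sun (2025) obtain the same condition for correlated equilibrium. Their motive is that simple learning rules approach correlated equilibrium (Hart and Mas-Colell 2000).

After $T$ periods, however, a learner's average regret is only guaranteed to be of order $1/\sqrt T$. A limit theorem is silent about the outcome at that stage. Banerjee, Chen and Sun simulate three mechanisms in a four-state example and find large differences in speed. We know of no theory that says how fast the best mechanism can reach a given SCF. Since the number of states $N$ is typically exponential in the number of agents $I$, we call a bound *polynomial* if it is polynomial in $I$ and $\log N$.

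This paper provides such a theory for finite quasilinear environments. It rests on two numbers. The *Maskin margin* $\gamma$ is the gain available to a whistle-blower when the agents behave as in a false state. The *extension margin* $\rho$ is the corresponding gain when they behave as if they had arbitrary utilities, which need not belong to any state. The second number matters because a finite mechanism has equilibria at those utilities too, and learners can linger near them. Put $\mu=\min\{\gamma,\rho\}$.

- **Theorem 1** constructs, whenever $\mu>0$, a mechanism that implements the SCF exactly in correlated equilibrium and has error at most $\epsilon$ at regret $\epsilon^3\mu/\mathrm{poly}(I,\log N)$. No exactly implementing finite mechanism tolerates regret above $\mu$, provided $\epsilon$ is less than half the distance between distinct target outcomes.
- **Theorem 2** treats approximate implementation of convex-valued correspondences with bounded transfers. Whatever some finite mechanism achieves at all its $\delta$-Nash equilibria, another achieves within $\epsilon$ for learners with regret $\epsilon^3\delta/\mathrm{poly}(I,\log N)$.
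- **Theorem 3** gives upper and lower time bounds for exponential-weights learning. For deterministic SCFs without transfers, and mechanisms with polynomially many message fields, polynomial time is possible exactly when $1/\rho$ is polynomial.
- **Theorem 4** shows that the notion of regret matters. Our positive results need low regret in each message field separately. With one regret per agent, exponentially small regret can be necessary although $1/\mu$ is polynomial.

The construction replaces the dictator lotteries of Abreu and Matsushima (1992), whose incentives can be exponentially weak, by a short adaptive questionnaire. One agent's message selects the questions, and that agent is rewarded for predicting the answers. Low regret then forces the static game to reproduce the adaptive dialogue.

## 2 Mechanism and Proof of Implementation

### 2.1 Environment

There are $I\ge2$ agents, a finite set $A$ of alternatives, and a finite set of states $\Theta\subseteq\prod_i\Theta_i$ in which every type occurs. Outcomes lie in $X=\Delta(A)\times\mathbb R^I$. Type $\theta_i$ values $x=(\ell,t)$ at
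$$u_i(x,\theta_i)=v_i(\ell,\theta_i)+t_i,$$
where $v_i$ is linear in $\ell$. We normalize $|v_i|\le1$ and $v_i(a_0,\cdot)=0$ for a fixed alternative $a_0$. Distinct types have distinct valuations. A random outcome is identified with its mean in $X$.

An SCF is a map $f:\Theta\to X$. We assume that it is not constant and that its transfers lie in $[-1,1]$.

The distance $\|x-x'\|$ is the maximum of the total variation distance between the lotteries and the differences $|t_i-t_i'|$. Let $\operatorname{sep}(f)$ be the least distance between distinct values of $f$. It equals $1$ when $f$ selects pure alternatives without transfers. Throughout,
$$N=|\Theta|,\qquad L=\lfloor\log_2N\rfloor+1,\qquad d=L(2I+L)+1 .$$

### 2.2 Implementation

A finite mechanism consists of finite message sets $M_i$, an outcome function $g:M\to X$, and additional transfers $\tau:M\to\mathbb R^I$. Each $M_i$ is a product of one or more *fields*. Write $o(m)$ for $g(m)$ with $\tau(m)$ added, and $U_i(m,\theta)=u_i(o(m),\theta_i)$.

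Fix a state $\theta$ and a distribution of play $\sigma\in\Delta(M)$. The *gain* from a deviation $\varphi:M_i\to M_i$ is
$$\mathbb E_\sigma\big[U_i((\varphi(m_i),m_{-i}),\theta)-U_i(m,\theta)\big].$$
We use three notions of regret, each a maximum of this gain over agents and deviations.

- *Swap regret* allows every $\varphi$.
- *Field regret* allows the deviations that overwrite one field with a constant.
- *External regret* allows the constant deviations.

Swap regret bounds the other two. A correlated equilibrium is a distribution with zero swap regret. A $\delta$-Nash equilibrium is a product distribution with swap regret at most $\delta$. The *loss* of $\sigma$ is $\mathbb E_\sigma\|o(m)-f(\theta)\|$, so fines count toward it.

**Definition 1.** A mechanism *implements $f$ in correlated equilibrium* if, at every state $\theta$, each $m$ in the support of a correlated equilibrium satisfies $g(m)=f(\theta)$ and $\tau(m)=0$.

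### 2.3 Maskin Monotonicity and Its Margins

Let $p=(p_i)_i$, with $p_i\in\mathbb R^A$, be an arbitrary profile of valuations. Define the *gaps*
$$G_i(\theta_i;p_i,\ell)=\max_{a\in A}\big[v_i(a,\theta_i)-p_i(a)\big]-\big[v_i(\ell,\theta_i)-p_i(\ell)\big],\qquad G(\theta;p,\ell)=\max_iG_i(\theta_i;p_i,\ell).$$
Thus $G_i$ is the most that type $\theta_i$ can gain from a trade away from $\ell$ that an agent with valuation $p_i$ would not strictly want. It is nonnegative and linear in $\ell$. An outcome written in place of $\ell$ stands for its lottery, and $v(\theta')$ denotes the valuations at state $\theta'$.

**Definition 2.** The *Maskin margin* and the *extension margin* of $f$ are
$$\gamma(f)=\min_{f(\theta)\ne f(\theta')}G\big(\theta;v(\theta'),f(\theta')\big),\qquad
\rho(f)=\inf_p\ \max_{\ell\in\Delta(A),\,z\in f(\Theta)}\ \min_{\theta:\,f(\theta)\ne z}G(\theta;p,\ell).$$
The *margin* of $f$ is $\mu(f)=\min\{\gamma(f),\rho(f)\}$.

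With transfers, Maskin monotonicity is exactly the condition $\gamma(f)>0$. The extension margin asks for more. Whatever valuations the agents act on, there must be a lottery and a target such that every state with a different target contains an agent who objects to the lottery.

Taking $p=0$ shows that $\rho(f)\le2$. For a lower bound, note that the gaps of two types at a pure alternative are nonnegative, and differ by their difference in valuations plus a constant. Hence
$$G_i(\theta_i;p_i,\ell)+G_i(\theta_i';p_i,\ell)\ \ge\ \min_{\beta\in\mathbb R}\ \mathbb E_{a\sim\ell}\big|v_i(a,\theta_i)-v_i(a,\theta_i')-\beta\big|. \tag{1}$$
Suppose that, for one fixed $\ell$, every two states with different targets have an agent for whom the right side is at least $2\rho_0$. Then all states with $G<\rho_0$ share a target, so $\rho(f)\ge\rho_0$. The uniform lottery gives
$$\rho(f)>0\qquad\text{and}\qquad\rho(f)\ge\frac{\gamma(f)}{2|A|}. \tag{2}$$
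In particular, $\mu(f)>0$ if and only if $f$ is Maskin monotonic.

### 2.4 The Mechanism

We can now state the main result.

**Theorem 1.** *There is a universal constant $\kappa>0$ such that the following holds for every SCF $f$ and every $\epsilon\in(0,1)$.*

*(a) If $\mu(f)>0$, some finite mechanism implements $f$ in correlated equilibrium and, at every state, has loss at most $\epsilon$ whenever the field regret is at most*
$$\kappa\,\epsilon^3\mu(f)/d^8 .$$
*Each agent has at most five fields, each with at most $N$ values. All payments are bounded by a universal constant.*

*(b) Let $\epsilon<\operatorname{sep}(f)/2$ and $\delta>\mu(f)$. Every finite mechanism that implements $f$ in correlated equilibrium has, at some state, a $\delta$-Nash equilibrium with loss greater than $\epsilon$.*

For $\epsilon<\operatorname{sep}(f)/2$, the largest tolerable regret therefore lies between $\kappa\epsilon^3\mu/d^8$ and $\mu$. This is true for both swap regret and field regret. Part (b) allows arbitrarily many messages and arbitrarily large transfers, and we prove it first.

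**Lemma 1.** *Let $\sigma$ be a mixed Nash equilibrium of a finite mechanism when the valuations are $p$, and let $\ell$ be its mean lottery. At every state $\theta$, its swap regret is at most $G(\theta;p,\ell)$.*

*Proof.* Suppose a deviation by agent $i$ changes the mean lottery to $\ell'$. Its gain at $\theta$ equals its gain at $p$, which is nonpositive, plus
$$[v_i(\ell',\theta_i)-p_i(\ell')]-[v_i(\ell,\theta_i)-p_i(\ell)]\le G_i(\theta_i;p_i,\ell).\qquad\square$$

*Proof of Theorem 1(b).* If $\gamma(f)<\delta$, take states $\theta,\theta'$ attaining $\gamma(f)$. A Nash equilibrium at $\theta'$ yields $f(\theta')$. By Lemma 1 it is a $\delta$-Nash equilibrium at $\theta$, where its loss is at least $\operatorname{sep}(f)$.

If $\rho(f)<\delta$, choose $p$ at which the max–min in Definition 2 is below $\delta$. Take a Nash equilibrium at $p$, with mean lottery $\ell$. Any choice of $z$ gives a state $\theta$ with $G(\theta;p,\ell)<\delta$. The choice $z=f(\theta)$ gives another such state $\theta'$, with a different target. The same distribution is a $\delta$-Nash equilibrium at both states, and its two losses sum to at least $\operatorname{sep}(f)>2\epsilon$. $\square$

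To prove part (a), write $\mu=\mu(f)$ and $\xi=\mu/(12L)$. We need two devices.

#### 2.4.1 The Audit

A *question* is a pair $(i,B)$, where $B$ is a finite nonempty menu of lotteries $\ell$ with prices $t\in[-2,2]$. Its value to type $\theta_i$ is
$$V(\theta_i)=\max_{(\ell,t)\in B}\,[v_i(\ell,\theta_i)-t].$$
The answer "yes" is *consistent* with $\theta$ if $V(\theta_i)\ge-\xi$. The answer "no" is consistent if $V(\theta_i)\le\xi$. Both may be consistent.

**Lemma 2.** *There is a complete binary tree of depth $d-1$, with a question at each internal node and a verdict in $f(\Theta)$ at each leaf, with the following property. If all answers leading to a leaf are consistent with $\theta\in\Theta$, then its verdict is $f(\theta)$.*

The proof is in the Appendix. It uses only the inequalities $0<\mu\le\rho(f)$.

We make answers unambiguous by adding random surcharges. A *seed* $\omega$ has the following independent components:

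- surcharges $\omega_1,\dots,\omega_{d-1}$, uniform on $[-\xi,\xi]$;
- a final question $(i,\{(a,0)\})$, with $i$ and $a$ uniform;
- a final surcharge $\omega_d$, uniform on $[-1,1]$.

A type answers the $k$th question "yes" exactly when $V>\omega_k$. Every type profile $b\in\prod_i\Theta_i$ thus determines a *path* $\pi(b,\omega)$ of $d$ answers. Its first $d-1$ answers determine a verdict $\phi(b,\omega)$. By Lemma 2,
$$\phi(\theta,\omega)=f(\theta)\qquad\text{for all }\theta\in\Theta\text{ and all }\omega. \tag{3}$$

For $r\in\Theta$, let $D_i^r(s_i,s_i')$ be the probability that types $s_i$ and $s_i'$ answer differently some question put to agent $i$ along $\pi(r,\omega)$. The triangle inequality holds by the union bound. The final question separates distinct types, so $D_i^r$ is a metric on $\Theta_i$.

Given a type profile $s$ and a state $r$, the *audit* $y(s,r)\in X$ is defined as follows. Draw $\omega$ and a uniform $k\in\{1,\dots,d\}$. Let $(i,B)$ be the $k$th question on $\pi(r,\omega)$. If $s_i$ answers "yes", carry out the entry of $B$ that is best for $s_i$, and charge agent $i$ its price plus $\omega_k$. Otherwise choose $a_0$. Nobody else pays anything.

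**Lemma 3.** *In the audit, replacing $s_i$ by $\theta_i$ raises the utility of type $\theta_i$ by at least*
$$\frac{\xi}{2d^2}\,D_i^r(s_i,\theta_i)^2 .$$

*Proof.* The question selected does not depend on $s$, so truth is optimal for every draw. A wrong answer costs at least $|V(\theta_i)-\omega_k|$.

Let $P_k$ be the probability that question $k$ goes to agent $i$ and is answered wrongly. Given that question, $\omega_k$ has density at most $1/(2\xi)$. The probability that the question goes to $i$ and $|V(\theta_i)-\omega_k|\le\xi u$ is therefore at most $u$. So the expected cost at question $k$ is at least
$$\xi\int_0^{P_k}(P_k-u)\,du=\xi P_k^2/2 .$$
Average over $k$, and use $\sum_kP_k^2\ge(\sum_kP_k)^2/d\ge D_i^r(s_i,\theta_i)^2/d$. $\square$

#### 2.4.2 The Challenge

For $q\in\Theta$, write
$$G_i^q(s_i)=G_i\big(s_i;v_i(\cdot,q_i),f(q)\big),\qquad h_i^q(s_i)=\min\{1,\,G_i^q(s_i)/\mu\}.$$
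Since $\mu\le\gamma(f)$, we have
$$h_i^q(q_i)=0,\qquad\text{and}\qquad f(q)\ne f(\theta)\ \Longrightarrow\ \max_ih_i^q(\theta_i)=1. \tag{4}$$

The *challenge* $x(s,q)\in X$ draws a uniform agent $i$ and a uniform fee $\beta\in[0,\mu]$. If $G_i^q(s_i)\le\beta$, the outcome is $f(q)$. Otherwise it is an alternative $a$ maximizing $v_i(a,s_i)-v_i(a,q_i)$. In that case agent $i$ receives $u_i(f(q),q_i)-v_i(a,q_i)-\beta$, and the others receive nothing.

**Lemma 4.** *In the challenge, replacing $s_i$ by $\theta_i$ raises the utility of type $\theta_i$ by at least*
$$\frac{\mu}{2I}\big(h_i^q(s_i)-h_i^q(\theta_i)\big)^2 .$$

*Proof.* Suppose $i$ is drawn. Relative to $f(q)$, a challenge gives type $\theta_i$ at most $G_i^q(\theta_i)-\beta$, with equality for a truthful challenge. Truth is therefore optimal for every fee. For $\beta$ strictly between $\mu h_i^q(s_i)$ and $\mu h_i^q(\theta_i)$, the report $s_i$ makes the wrong decision and costs at least $|\beta-\mu h_i^q(\theta_i)|$. Integrate over $\beta$. $\square$

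Every realization of $f$, $x$ or $y$ has transfers in $[-5,5]$. Any two such outcomes, or mixtures of them, differ by at most $12$ in utility and at most $10$ in distance.

#### 2.4.3 Message Space and Outcome Function

Agents are indexed modulo $I$. Agent $i$ sends a *self-report* $s_i\in\Theta_i$ and a *copy* $c_{i-1}\in\Theta_{i-1}$ of his predecessor's type. Agent 1 has three further fields:

- a *proposal* $z\in f(\Theta)$;
- a *supporting state* $q\in\Theta$;
- a *guide* $r\in\Theta$ for the audit.

Define the *alarm*
$$e=\max\Big\{\mathbf 1[f(q)\ne z],\ \max_ih_i^q(c_i)\Big\}\in[0,1].$$
For a parameter $\alpha\in(0,1/25]$, to be chosen below, the outcome is
$$g(m)=(1-\alpha-\alpha e)\,z+\alpha\,x(s,q)+\alpha e\,y(s,r).$$
In words, the proposal is adopted with high probability. An audit occurs only if the supporting state does not justify the proposal, or if some copy would challenge it.

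#### 2.4.4 Transfer Rule

Let $b=(c_1,s_2,\dots,s_I)$. No field of agent 1 enters this profile. Let $\operatorname{len}(b,r,\omega)$ be the length of the longest common initial segment of $\pi(b,\omega)$ and $\pi(r,\omega)$. Put
$$\Lambda(b,r)=1-\tfrac1d\,\mathbb E_\omega\operatorname{len}(b,r,\omega),\qquad \Phi(b,z)=\Pr_\omega[\phi(b,\omega)\ne z].$$
The additional transfers consist of three kinds of fines:
$$\begin{aligned}
\tau_i^1&=19\,|h_i^q(c_i)-h_i^q(s_i)| &&\text{paid by agent }i+1,\text{ for every }i;\\
\tau_i^2&=e\,D_i^r(c_i,s_i) &&\text{paid by agent }i+1,\text{ for }i<I;\\
\tau^3&=e\,\big[25\alpha+\Lambda(b,r)+15\,\Phi(b,z)\big] &&\text{paid by agent }1 .
\end{aligned}$$
The claims in Theorem 1(a) about fields and payments are immediate.

### 2.5 Proof of Implementation

The argument has four steps.

1. Self-reports and copies are nearly truthful on the questions that are actually asked.
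2. If the guide leaves the true path, the question at which it leaves is still asked. A truthful guide would therefore predict at least one more answer.
3. Once the audit follows the true path, its verdict exposes any wrong proposal.
4. In an exact correlated equilibrium, agent 1 would silence any alarm.

Fix a state $\theta$ and a distribution $\sigma$ with field regret at most $\delta\in[0,1]$. Expectations are taken under $\sigma$. We omit the superscripts on $h_i^q$ and $D_i^r$, and all $O(\cdot)$ constants are universal. Put
$$\zeta=\sqrt{\frac{24Ld^2\delta}{\alpha\mu}}\ \ge\ \delta .$$

**Claim 1.** *For every $i$, we have $\mathbb E|h_i(s_i)-h_i(\theta_i)|\le\zeta$ and $\mathbb E[e\,D_i(s_i,\theta_i)]\le\zeta$.*

*Proof.* The field $s_i$ affects neither the alarm nor the fines of agent $i$. By Lemmas 3 and 4, overwriting it with $\theta_i$ gains at least
$$\frac{\alpha\mu}{2I}\,\mathbb E\big(h_i(s_i)-h_i(\theta_i)\big)^2+\frac{\alpha\xi}{2d^2}\,\mathbb E\big[e\,D_i(s_i,\theta_i)^2\big].$$
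This is at most $\delta$. Apply the Cauchy–Schwarz inequality, using $e^2\le e$ and $2I\le24Ld^2$. $\square$

**Claim 2.** *For every $i$,*
$$\mathbb E|h_i(c_i)-h_i(\theta_i)|+\mathbf 1[i<I]\;\mathbb E[e\,D_i(c_i,\theta_i)]\le41\zeta .$$

*Proof.* Let agent $i+1$ overwrite $c_i$ with $\theta_i$. His payoff depends on $c_i$ only through $\tau_i^1$, the factor $D_i$ in $\tau_i^2$, and $e$. (Agent 1 holds $c_I$, which does not enter $b$.)

His payoff is affine in $e$, with slope at most $12\alpha+17\le18$ in absolute value. The alarm moves by at most $|h_i(c_i)-h_i(\theta_i)|$. By the triangle inequality, his gain at each $m$ is at least
$$(19-18)\,|h_i(c_i)-h_i(\theta_i)|-38\,|h_i(s_i)-h_i(\theta_i)|+\mathbf 1[i<I]\;e\,\big[D_i(c_i,\theta_i)-2D_i(s_i,\theta_i)\big].$$
Take expectations and use Claim 1. $\square$

For each $m$, define two probabilities over $\omega$. Let $\chi$ be the probability that $\pi(r,\omega)\ne\pi(\theta,\omega)$. Let $\nu$ be the probability that $b$ and $\theta$ answer differently some question on $\pi(r,\omega)$. Put $\psi=\chi+\nu$.

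Outside these two events, the paths of $b$, $r$ and $\theta$ coincide. By (3),
$$\Lambda(b,r)\le\psi,\qquad\Phi(b,f(\theta))\le\psi,\qquad\Phi(b,z)\ge1-\psi\ \text{ if }z\ne f(\theta). \tag{5}$$

**Claim 3.** *At every $m$,*
$$d\,[\Lambda(b,r)-\Lambda(b,\theta)]\ \ge\ \chi-(d+1)\nu. \tag{6}$$
*Moreover, $\mathbb E[e\psi]=O(dI\zeta+d\alpha)$.*

*Proof.* Fix $\omega$, and suppose that $b$ answers every question on $\pi(r,\omega)$ as $\theta$ does. If $r$ and $\theta$ have the same path, then $\operatorname{len}(b,\theta,\omega)=\operatorname{len}(b,r,\omega)$.

Otherwise they first differ at some question $k+1$. The first $k+1$ questions on the true path also lie on the path of $r$, so $b$ answers all of them as $\theta$ does. Hence
$$\operatorname{len}(b,\theta,\omega)\ge k+1,\qquad\operatorname{len}(b,r,\omega)=k .$$
For the remaining seeds, which have probability $\nu$, the difference of lengths is at least $-d$. Averaging over $\omega$ gives (6).

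Next, $\nu\le\sum_iD_i(b_i,\theta_i)$, so Claims 1 and 2 give $\mathbb E[e\nu]\le41I\zeta$. Agent 1's payoff depends on $r$ only through $\Lambda$ and the audit. Overwriting $r$ with $\theta$ therefore gains at least
$$\tfrac1d\,\mathbb E\big[e\,(\chi-(d+1)\nu)\big]-12\alpha .$$
It follows that $\mathbb E[e\chi]\le d\delta+41(d+1)I\zeta+12d\alpha$. $\square$

**Claim 4.** *The event $W=\{z\ne f(\theta)\}$ has probability $O(dI\zeta+d\alpha)$.*

*Proof.* On $W$, either $f(q)\ne z$ or $f(q)\ne f(\theta)$. In both cases, the definition of $e$ and (4) give
$$1-e\le\sum_i|h_i(c_i)-h_i(\theta_i)|. \tag{7}$$

Let agent 1 overwrite $z$ with $f(\theta)$. Nothing changes outside $W$. On $W$, he loses at most $12$ through $g$ and at most $2$ through the first two terms of $\tau^3$.

By (5), the last term of $\tau^3$ is at least $15e(1-\psi)$ before the deviation. Afterwards it is at most $15\min\{1,\psi\}\le15(e\psi+1-e)$. His gain on $W$ is thus at least
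$$1-30(1-e)-30e\psi .$$
Take expectations and use (7) with Claims 2 and 3. $\square$

**Claim 5.** *For a suitable $\alpha$, the loss is at most $\epsilon$ whenever $\delta\le\kappa\epsilon^3\mu/d^8$.*

*Proof.* We have $\|g(m)-f(\theta)\|\le10\cdot\mathbf 1_W+20\alpha$. By Claims 1 and 2, each $\tau_i^1$ and $\tau_i^2$ has mean $O(\zeta)$. By (5),
$$\tau^3\le25\alpha+16e\psi+15\cdot\mathbf 1_W .$$
The loss is therefore at most $C(dI\zeta+d\alpha)$ for a universal $C\ge25$.

Choose $\alpha=\epsilon/(2Cd)$. Since $LI^2\le d^2$, the bound on $\delta$ gives $(dI\zeta)^2\le48C\kappa\epsilon^2$. For sufficiently small $\kappa$, the loss is at most $\epsilon$. $\square$

**Claim 6.** *The mechanism implements $f$ in correlated equilibrium.*

*Proof.* In a correlated equilibrium we may take $\delta=\zeta=0$. By Claims 1 and 2, every $m$ in the support satisfies
$$h_i(s_i)=h_i(c_i)=h_i(\theta_i)\qquad\text{for all }i.$$
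On the support, therefore, $e$ is a function of agent 1's own message. Moreover, $e>0$ implies $s=\theta$ and $c_i=\theta_i$ for all $i<I$, because each $D_i$ is a metric.

Consider the following deviation. Whenever his message implies $e>0$, agent 1 instead sends
$$(s_1,c_I,z,q,r)=(\theta_1,\theta_I,f(\theta),\theta,\theta).$$
Every field of every agent is then truthful, so the outcome is $f(\theta)$ with no fines. There are two cases.

If the original proposal was wrong, then $e=1$ by (7), and $\Phi(b,z)=1$ by (3). He saves at least $15$ and loses at most $12$.

If the original proposal was $f(\theta)$, then the challenge departed from it with probability at most $e$. Thus $g(m)$ put weight at least $1-2\alpha e$ on $f(\theta)$. He saves at least $25\alpha e$ and loses at most $24\alpha e$.

The gain is strictly positive in both cases, so $e=0$ throughout the support. By (4), $z=f(q)=f(\theta)$. No challenge is exercised and every fine vanishes. $\square$

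This completes the proof of Theorem 1.

**Remark 1.** The mechanism depends on $\epsilon$, but it is exact in correlated equilibrium for every $\epsilon$. We have not optimized the exponents, and we make no claim about the designer's cost of computing the mechanism.

### 2.6 Social Choice Correspondences

Suppose now that the designer accepts any outcome in a nonempty convex set $F(\theta)\subseteq X$, whose transfers lie in $[-1,1]$. Assume that no outcome is acceptable at all states, since otherwise a constant mechanism suffices. Define
$$\rho(F)=\inf_p\ \max_{\ell\in\Delta(A),\,z\in\bigcup_\theta F(\theta)}\ \min_{\theta:\,z\notin F(\theta)}G(\theta;p,\ell).$$
As before, $\rho(F)\le2$. For single-valued $F$ this is the extension margin. When only approximate implementation is required, the Maskin margin plays no role.

**Theorem 2.** *(a) Suppose that in some finite mechanism, at every state $\theta$, every $\delta$-Nash equilibrium has its mean outcome in $F(\theta)$. Then $\rho(F)\ge\delta$.*

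*(b) If $\rho(F)>0$ and $\epsilon\in(0,1)$, there is a finite mechanism such that, at every state,*
$$\mathbb E_\sigma\operatorname{dist}\big(o(m),F(\theta)\big)\le\epsilon$$
*whenever the field regret of $\sigma$ is at most $\kappa\epsilon^3\rho(F)/d^8$. Here $\kappa>0$ is universal. Each agent has at most two fields, each with at most $N$ values, and payments are $O(d)$.*

The two parts convert a guarantee at approximate Nash equilibria into a guarantee for learners. The size of the original mechanism does not enter the bound. By (2), part (b) applies to every SCF, monotonic or not.

### 2.7 Proof of Theorem 2

(a) Given $p$, take a Nash equilibrium at $p$, with mean outcome $z$ and mean lottery $\ell$. By Lemma 1, every state with $G(\theta;p,\ell)\le\delta$ has $z\in F(\theta)$. If $z$ is acceptable at no state, then no state has such a gap, and we may replace $z$ by any acceptable outcome. Hence $\rho(F)\ge\delta$.

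(b) Put $\mu=\rho(F)$. The proof of Lemma 2 applies with "$z\in F(\theta)$" in place of "$z=f(\theta)$". Thus $\phi(\theta,\omega)\in F(\theta)$ for every seed.

Keep only the fields $s_1,\dots,s_I$, the copy $c_1$ and the guide $r$. Set
$$g(m)=(1-\alpha)\,\mathbb E_\omega\phi(r,\omega)+\alpha\,y(s,r).$$
Agent 2 pays $D_1^r(c_1,s_1)$, and agent 1 pays $13d\,\Lambda(b,r)$.

Define $\zeta,\chi,\nu$ as before. Lemma 3 gives $\mathbb E D_i(s_i,\theta_i)\le\zeta$. Overwriting $c_1$ with $\theta_1$ gives $\mathbb E D_1(c_1,\theta_1)\le\delta+2\zeta$. Hence $\mathbb E\nu\le3I\zeta$.

Overwriting $r$ with $\theta$ changes neither the verdict nor the audit at seeds where their paths coincide. It therefore costs agent 1 at most $12\chi$ through $g$. By (6), his gain is at least $\mathbb E[\chi-13(d+1)\nu]$, so $\mathbb E\chi=O(dI\zeta)$.

By convexity, $\mathbb E_\omega\phi(\theta,\omega)\in F(\theta)$. The distance from $o(m)$ to this point is at most
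$$10\alpha+10\chi+D_1(c_1,s_1)+13d(\chi+\nu).$$
Its mean is at most $C(\alpha+d^2I\zeta)$ for a universal $C\ge25$. Choose $\alpha=\epsilon/(2C)$. The regret bound then gives $(d^2I\zeta)^2\le48C\kappa\epsilon^2$, which suffices for small $\kappa$. $\square$

### 2.8 Related Literature

The closest work is Banerjee, Chen and Sun (2025), which builds on Chen, Kunimoto, Sun and Xiong (2022). From these papers we take the environment, the use of challenges, and the idea of switching on elicitation only after a challenge. Banerjee, Chen and Sun also use one agent's report about another to discipline self-challenges, as our copies do. We do not rely on their proofs. For finite $A$, Theorem 1 contains their characterization for SCFs.

Cabrales (1999) and Cabrales and Serrano (2011) study implementation under adaptive dynamics. Barlo and Dalkiran (2009) give monotonicity conditions for implementation in approximate Nash equilibrium. Lucier (2009), Camara, Hartline and Johnsen (2020), and Zhang et al. (2023) design incentives for no-regret learners in auctions, in principal–agent problems and in given games, respectively. Our question is what the best fixed mechanism can do for an arbitrary SCF.

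Segal (2007, 2010) relates monotonic rules to verification by prices and measures the communication needed for Nash implementation. Roughgarden (2014) derives lower bounds on the quality of equilibria from their guaranteed existence. Lemma 1 also exploits existence, but at utility profiles outside the domain, and it needs no bound on the number of messages.

Several tools are borrowed. The questionnaire adapts the halving algorithm (Angluin 1988; Littlestone 1988), and the link between query learning and preference elicitation is developed by Lahaie and Parkes (2004). Random prices are due to Becker, DeGroot and Marschak (1964). Scoring the first disagreement recalls Abreu and Matsushima (1992). Separate regrets for separate decisions are used by Zinkevich et al. (2007). Feldman's (2008) simulation of query algorithms by evolution is similar in spirit to our simulation of a questionnaire by learners.

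## 3 Learning Dynamics

### 3.1 Regret Minimization

The state stays fixed while the mechanism is repeated. Write $m[j\leftarrow y]$ for the profile $m$ with field $j$ overwritten by $y$. Under *exponential weights* with rate $\eta$, all fields are drawn independently given the past. In period $n$, field $j$ of agent $i$ takes the value $y$ with probability proportional to
$$\exp\Big(\eta\sum_{n'<n}U_i\big(m^{n'}[j\leftarrow y],\theta\big)\Big).$$
An agent needs to know only his own payoffs. Let $\bar\sigma_T$ be the law of play in a uniformly chosen period among the first $T$. The rate may depend on $T$, but not on the state.

**Theorem 3.** *(a) There is a universal $C$ with the following property. If $T\ge Cd^{19}/(\epsilon^6\mu(f)^2)$, then for a suitable $\eta\le1$, the distribution $\bar\sigma_T$ satisfies the loss bound of Theorem 1(a) in that mechanism. The same holds for Theorem 2(b), with $\rho(F)$ in place of $\mu(f)$.*

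*(b) Take any finite mechanism with $H$ fields in total, and any $\eta\le1$. If $\bar\sigma_T$ has loss at most $\operatorname{sep}(f)/8$ at every state, then*
$$T\ \ge\ \frac1{2\sqrt{HI\rho(f)}}.$$

*Proof.* (a) Consider at most $N$ actions with payoffs in an interval of length $R$. Exponential weights with rate $\sqrt{8\ln N/T}/R$ has average external regret at most $R\sqrt{\ln N/(2T)}$ against every payoff sequence (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Applied to each field, this bounds the field regret of $\bar\sigma_T$. In both mechanisms we may take $R=O(d)$ and $R\ge1$. Since $\ln N\le d$, the claim follows.

(b) Fix $\rho'>\rho(f)$, and choose $p$ at which the max–min in Definition 2 is below $\rho'$. Let $P$ be the law of the $T$ periods of play when the valuations are $p$. Let $P_\theta$ be the law at state $\theta$.

Given the history before period $n$, the distribution of field $j$ of agent $i$ under $P_\theta$ is its distribution under $P$ reweighted by $\exp(-Z(y))$, where
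$$Z(y)=\eta\sum_{n'<n}G_i\big(\theta_i;p_i,g(m^{n'}[j\leftarrow y])\big)\ge0 .$$
The relative entropy of the distribution under $P$ with respect to that under $P_\theta$ equals
$$\mathbb E_PZ+\ln\mathbb E_P\exp(-Z)\le\mathbb E_PZ .$$

Let $\ell$ be the average, over all fields $j$ and pairs $n'<n$, of the mean lottery of $g(m^{n'}[j\leftarrow m^n_j])$ under $P$. Here $m_j^n$ is the value of field $j$ in period $n$. If $T=1$, take any $\ell$. By the chain rule and the linearity of gaps,
$$\mathrm{KL}(P\,\|\,P_\theta)\le H\binom T2\sum_iG_i(\theta_i;p_i,\ell)\le\tfrac12HIT^2\,G(\theta;p,\ell).$$

As in the proof of Theorem 1(b), there are states $\theta,\theta'$ with different targets and with gaps below $\rho'$ at $(p,\ell)$. By Pinsker's inequality, the total variation distance between $P_\theta$ and $P_{\theta'}$ is at most $T\sqrt{HI\rho'}$.

Now consider the event that the average distance of the outcomes from $f(\theta)$ is below $\operatorname{sep}(f)/2$. By Markov's inequality, it has probability at least $3/4$ under $P_\theta$ and at most $1/4$ under $P_{\theta'}$. Hence $T\sqrt{HI\rho'}\ge1/2$. Let $\rho'$ decrease to $\rho(f)$. $\square$

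Consider a family of deterministic SCFs without transfers, and mechanisms with polynomially many fields. Theorem 3 shows that exponential weights with rate at most one can reach loss $1/8$ in polynomial time if and only if $1/\rho(f)$ is polynomial.

### 3.2 Examples

**Few alternatives.** By (2), $\gamma/(2|A|)\le\mu\le\gamma$. When $|A|$ is small, as in bilateral trade with one good, the Maskin margin alone determines the tolerable regret in Theorem 1.

**Efficient choice.** Suppose that $f(\theta)$ is a pure alternative, without transfers, whose total value exceeds that of every other alternative by at least $\Gamma$. Given $p$, choose an alternative $a$ that maximizes $\sum_ip_i(a)$. At any state with $f(\theta)\ne a$, the gaps at $(p,a)$ sum to at least $\Gamma$. When $p=v(\theta')$, this alternative is $f(\theta')$. Hence $\mu\ge\Gamma/I$, however large $A$ is.

**A monotonic rule that cannot be learned quickly.** Let $A=\{a_0,1,\dots,K\}$ with $K\ge2$. In state $k$, good $k$ is defective, and agent 1 has $v_1(a,k)=-\mathbf 1[a=k]$. Agent 2 has a single type. The designer wants to deliver the next good, $f(k)=k+1$ modulo $K$.

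If the false state is $q$, agent 1's gap at $f(q)$ is at least $1$. Thus $\gamma\ge1$.

Now take $p_1=0$, and let $p_2$ be agent 2's valuation. The gap in state $k$ is $\ell(k)$, so $\rho\le1/(K-1)$. The state is only $\log_2K$ bits, all known to one agent. Yet no exactly implementing finite mechanism tolerates regret above $1/(K-1)$ at accuracy below $1/2$. Exponential weights needs $\Omega(\sqrt{K/H})$ periods to reach loss $1/8$.

**Why the audit is adaptive.** Keep agent 1 as in the last example. Take any family of dictator lotteries for him, with or without transfers. Averaging over ordered pairs of distinct types shows that some misreport costs him at most $1/(K-1)$.

Now give agent 2 a privately known favorite good, worth $1/2$, with every other good worth $-1/2$. The efficient rule has $\Gamma=1/2$, and hence $\mu\ge1/4$. It can be learned quickly, although every family of dictator lotteries gives agent 1 exponentially weak incentives.

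### 3.3 Comparison with External Regret

The update rule displayed in Section 3.4 of Banerjee, Chen and Sun (2025) controls external regret for the whole message. Theorem 1(a) has no analogue for this notion, even if exact implementation is not required.

**Theorem 4.** *For every $n\ge1$ there is a two-agent SCF with $\log N=O(n\log(n+1))$ and $\mu(f)=\Omega(n^{-2})$ that has the following property. Every finite mechanism has, at some state, a distribution of play with external regret at most $2^{-n}$ and loss greater than $1/10$.*

*Proof.* There are $J=2n+1$ issues, indexed by $j=-n,\dots,n$. Each has $K=J+1$ options. Let $\Theta=\{1,\dots,K\}^J$ and $A=\Theta\cup\{a_0\}$. Both agents' types equal the state, and $\theta^j$ denotes its $j$th coordinate. Put
$$\iota_1^j=\min\{1,2^j\},\qquad\iota_2^j=\min\{1,2^{-j}\}.$$
For $a\ne a_0$, define
$$v_i(a,\theta)=-\frac1J\sum_j\iota_i^j\,\mathbf 1[a^j=\theta^j].$$
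The target $f(\theta)$ selects $\theta$ with probability $0.9$ and $a_0$ with probability $0.1$, without transfers.

*The margins.* If two states differ on issue $j$, consider an agent with $\iota_i^j=1$. His gap at the false state's target is at least $1/(10J)$. Under the uniform lottery on $\Theta$, the right side of (1) is at least $2/(JK)$ for him. Hence $\gamma\ge1/(10J)$ and $\rho\ge1/(JK)$.

*Dual certificates.* Suppose that some finite mechanism has loss at most $0.1$ whenever external regret is at most $2^{-n}$. Maximizing the loss under this regret constraint is a feasible linear program. By duality, each state $\theta$ has weights $\lambda_i\ge0$ and mixed strategies $\sigma_i$ such that, for all $m$,
$$\|o(m)-f(\theta)\|\le0.1-2^{-n}(\lambda_1+\lambda_2)+\sum_i\lambda_i\big[U_i((\sigma_i,m_{-i}),\theta)-U_i(m,\theta)\big]. \tag{8}$$
Average (8) over $\sigma=\sigma_1\times\sigma_2$. This shows that $\sigma$ has loss at most $0.1$ and that $\lambda_1+\lambda_2\le0.1\cdot2^n$.

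Assign to each state an issue $j$ for which the numbers $\hat\lambda_i=\lambda_i\iota_i^j/J$ satisfy
$$\hat\lambda_1\le2\hat\lambda_2+0.1,\qquad\hat\lambda_2\le2\hat\lambda_1+0.1. \tag{9}$$
If $\lambda_2/\lambda_1\in[2^{-n},2^n]$, choose $2^j$ within a factor of two of this ratio. Otherwise, one of the choices $j=\pm n$ makes both $\hat\lambda_i$ at most $0.1$.

Some issue $j$ is assigned to more than $K^{J-1}$ states. Two of these, $\theta$ and $\theta'$, differ only on issue $j$. We mark the certificate of $\theta'$ with primes.

*The contradiction.* Let $w(a)=\mathbf 1[a^j=\theta'^j]-\mathbf 1[a^j=\theta^j]$ and $w(a_0)=0$. Then
$$v_i(\cdot,\theta)-v_i(\cdot,\theta')=\iota_i^jw/J .$$
For a mixed profile, write $\bar w$ for the mean of $w$ under its outcome. We have $w(f(\theta'))=0.9$ and $w(f(\theta))=-0.9$, and $\bar w$ differs from each by at most twice the corresponding loss. Hence $\bar w(\sigma')\ge0.7$, and the loss of $\sigma'$ at $\theta$ is at least $0.8$.

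Put $\sigma^i=(\sigma_i,\sigma'_{-i})$ and $E_i=U_i(\sigma^i,\theta')-U_i(\sigma',\theta')$. Average (8) for $\theta'$ over $\sigma^i$, and (8) for $\theta$ over $\sigma'$. This gives
$$\text{loss of }\sigma^i\text{ at }\theta'\ \le\ 0.1-\lambda_i'E_i, \tag{10}$$
$$0.8\ \le\ 0.1+\sum_i\Big[\lambda_iE_i+\hat\lambda_i\big(\bar w(\sigma^i)-\bar w(\sigma')\big)\Big]. \tag{11}$$

If $\bar w(\sigma^i)<0.7$, then (10) forces $E_i<0$, and the $i$th term of (11) is nonpositive. So one of $\sigma^1,\sigma^2$ has $\bar w\ge0.7$. Exchanging $\theta$ and $\theta'$ reverses the sign of $w$ and swaps these two profiles. Therefore the other profile has $\bar w\le-0.7$.

Let $i$ be the agent with $\bar w(\sigma^i)\ge0.7$. This agent is the same after exchanging the states, so we may assume $\lambda_i\le\lambda_i'$. Then (10) gives $\lambda_iE_i\le0.1$, while $E_{-i}<0$. By (11) and (9),
$$0.8\le0.2+0.3\,\hat\lambda_i-1.4\,\hat\lambda_{-i}\le0.23,$$
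a contradiction. $\square$

For these SCFs, Theorem 1 needs only field regret $1/\mathrm{poly}(n)$ to achieve loss $1/10$. Theorem 4 concerns what a bound on external regret can guarantee. It does not rule out good behavior by a particular algorithm.

## References

Abreu, D. and H. Matsushima (1992). Virtual implementation in iteratively undominated strategies: Complete information. *Econometrica* 60.

Angluin, D. (1988). Queries and concept learning. *Machine Learning* 2.

Banerjee, S., Y.-C. Chen and Y. Sun (2025). Correlated equilibrium implementation: Navigating toward social optima with learning dynamics. arXiv:2506.03528.

Barlo, M. and N. A. Dalkiran (2009). Epsilon-Nash implementation. *Economics Letters* 102.

Becker, G. M., M. H. DeGroot and J. Marschak (1964). Measuring utility by a single-response sequential method. *Behavioral Science* 9.

Cabrales, A. (1999). Adaptive dynamics and the implementation problem with complete information. *Journal of Economic Theory* 86.

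Cabrales, A. and R. Serrano (2011). Implementation in adaptive better-response dynamics: Towards a general theory of bounded rationality in mechanisms. *Games and Economic Behavior* 73.

Camara, M., J. Hartline and A. Johnsen (2020). Mechanisms for a no-regret agent: Beyond the common prior. arXiv:2009.05518.

Cesa-Bianchi, N. and G. Lugosi (2006). *Prediction, Learning, and Games*. Cambridge University Press.

Chen, Y.-C., T. Kunimoto, Y. Sun and S. Xiong (2022). Maskin meets Abreu and Matsushima. *Theoretical Economics* 17.

Feldman, V. (2008). Evolvability from learning algorithms. *STOC*.

Hart, S. and A. Mas-Colell (2000). A simple adaptive procedure leading to correlated equilibrium. *Econometrica* 68.

Lahaie, S. and D. C. Parkes (2004). Applying learning algorithms to preference elicitation. *ACM EC*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2.

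Lucier, B. (2009). Beyond equilibria: Mechanisms for repeated combinatorial auctions. arXiv:0909.5677.

Maskin, E. (1999). Nash equilibrium and welfare optimality. *Review of Economic Studies* 66.

Roughgarden, T. (2014). Barriers to near-optimal equilibria. *FOCS*.

Segal, I. (2007). The communication requirements of social choice rules and supporting budget sets. *Journal of Economic Theory* 136.

Segal, I. (2010). Nash implementation with little communication. *Theoretical Economics* 5.

Zhang, B. H., et al. (2023). Steering no-regret learners to a desired equilibrium. arXiv:2306.05221.

Zinkevich, M., M. Johanson, M. Bowling and C. Piccione (2007). Regret minimization in games with incomplete information. *NIPS*.

## 4 Appendix

*Proof of Lemma 2.* The tree is built in rounds. We maintain a set $S\subseteq\Theta$ that contains every state consistent with the answers so far. Initially $S=\Theta$. If $S$ becomes empty, we stop with an arbitrary verdict.

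**Setting up a round.** Let $p_i(a)\in[-1,1]$ be a median of $v_i(a,\theta_i)$ over $\theta\in S$. Put
$$w_i(a,\theta)=v_i(a,\theta_i)-p_i(a).$$
For each $i$ and $a$, at most half the states in $S$ have $w_i(a,\theta)>0$, and at most half have $w_i(a,\theta)<0$.

Since $\mu\le\rho(f)$, there are $\ell$ and $z$ such that
$$G(\theta;p,\ell)<\mu\ \Longrightarrow\ z=f(\theta). \tag{12}$$
We may assume that $\ell$ has at most $N+1$ alternatives in its support. Indeed, for each state with $f(\theta)\ne z$, fix an agent whose gap is at least $\mu$. These are at most $N$ linear functions of $\ell$, and Carathéodory's theorem preserves their values.

For each $i$, choose a set $A_i$ of at most $N$ alternatives that contains a maximizer of $w_i(\cdot,\theta)$ for every $\theta\in\Theta$.

We use two kinds of questions, with $|\beta|\le\mu/3$:

- "Is $\max_{a\in C}w_i(a)>\beta$?" is the menu $\{(a,p_i(a)+\beta):a\in C\}$.
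- "Is $w_i(\ell')>\beta$?" is the menu $\{(\ell',p_i(\ell')+\beta)\}$.

All prices lie in $[-2,2]$. At a consistent state, "yes" means that the quantity is at least $\beta-\xi$, and "no" means that it is at most $\beta+\xi$. Every inequality below is asserted for all states consistent with the answers given.

Ask each agent whether $\max_{A_i}w_i>\mu/3$ and whether $w_i(\ell)>-\mu/3$. Apply the first of the following cases that occurs.

**Case 1: every agent answers "no" to the first question and "yes" to the second.** Then
$$G(\theta;p,\ell)\le2(\mu/3+\xi)<\mu .$$
Stop with verdict $z$. This verdict is correct by (12).

**Case 2: some agent $i$ answers "yes" to the first question.** We maintain a set $C$ and a number $\beta$ with $\max_Cw_i\ge\beta$. Start with $C=A_i$ and $\beta=\mu/3-\xi$.

Split $C$ into halves $C'$ and $C''$, and ask whether $\max_{C'}w_i>\beta-2\xi$. After "yes", we have $\max_{C'}w_i\ge\beta-3\xi$. After "no", we have $\max_{C'}w_i<\beta$, so $\max_{C''}w_i\ge\beta$. Keep the indicated half and lower $\beta$ by $3\xi$.

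After at most $L$ steps, one alternative $a$ remains. Since $L\ge2$ and $\xi=\mu/(12L)$,
$$w_i(a)\ge\mu/3-(3L+1)\xi>0 .$$
Replace $S$ by $\{\theta\in S:w_i(a,\theta)>0\}$.

**Case 3: some agent $i$ answers "no" to the second question.** Write $\ell_C$ for $\ell$ conditioned on $C$. We maintain $w_i(\ell_C)\le-\beta$. Start with $C=\operatorname{supp}\ell$ and $\beta=\mu/3-\xi$.

Split $C$ into halves, and ask whether $w_i(\ell_{C'})>-\beta+2\xi$. After "no", we have $w_i(\ell_{C'})\le-\beta+3\xi$. After "yes", we have $w_i(\ell_{C'})>-\beta$. Since $\ell_C$ is a mixture of $\ell_{C'}$ and $\ell_{C''}$, it follows that $w_i(\ell_{C''})\le-\beta$. Keep the indicated half and lower $\beta$ by $3\xi$.

Because $N+1\le2^L$, at most $L$ steps leave one alternative $a$, and it satisfies $w_i(a)<0$. Replace $S$ by $\{\theta\in S:w_i(a,\theta)<0\}$.

**Depth.** In Cases 2 and 3, the set $S$ loses at least half its elements and retains every consistent state. Since $N<2^L$, there are at most $L$ rounds. Each round uses at most $2I+L$ questions, so the depth is at most $d-1$. Pad shorter branches with arbitrary questions that leave the verdict unchanged. $\square$
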